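\documentclass[10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ppart}[1]{\medskip\noindent\textbf{#1.} }

\begin{document}

\title{Sharp Limits of Bounded Ensembles in Consensus Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean partitions are consistent when the data set is fixed and the ensemble grows. This leaves open what an ensemble of fixed size achieves on arbitrarily large data sets. We score a consensus by its reduction of the Fr\'echet function per data point and write $a$ for the optimal score. We show that $O(\eps^{-3}\log(1/\eps))$ sample partitions suffice to reach the score $a/(2-a)-\eps$ in polynomial time, for every distribution and all numbers of data points and clusters. For $a=1/2,1/3,\ldots$, no method with a bounded ensemble does better. In particular, bounded ensembles guarantee exactly one half of the optimal score. The mean partition has no such guarantee: for every ensemble size, its score can be almost zero although $a\geq 1/2$. The same technique approximates the mean of given hard partitions within a factor $1.45+\eps$, or $1.75+\eps$ if the number of clusters is prescribed. This improves on the known factor $2$.
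\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Clustering algorithms return different partitions when their initialization, parameters, or features change. Consensus clustering regards an ensemble of such partitions as a sample from an unknown distribution and summarizes it by one partition \cite{VegaPons2011}. A common summary is the mean partition, which relabels the clusters of the sample as consistently as possible and then averages the memberships \cite{Dimitriadou2002,Jain2016}.

A user of this approach must decide how many partitions to generate. Topchy et al.~\cite{Topchy2004} proved convergence for ensembles that concentrate around one partition. Jain \cite{Jain2015} represented partitions as points of an orbit space and proved consistency for arbitrary distributions, in order to justify ensembles of large but finite size. This justification has two limitations:
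\begin{enumerate}
\itemsep0em
\item[(L1)] The numbers $m$ of data points and $\ell$ of clusters stay fixed while the ensemble size $n$ grows. The sufficient size may therefore depend on $m$ and $\ell$.
\item[(L2)] The mean partition is assumed to be computed exactly.
\end{enumerate}
Concerning (L1), covering arguments and coreset bounds for related barycenter problems \cite{Braverman2022} give sample sizes that grow with $\ell$. Concerning (L2), Berman et al.~\cite{Berman2007} showed that the underlying relabeling problem is MAX-SNP-hard for three hard partitions, and they gave a $(2-2/n)$-approximation. In both respects, the best general guarantee known to us is the factor $2$, which a single random sample partition already attains. Smaller factors are known for the pair-counting distance \cite{Ailon2008,Online2026}, which involves no matching of clusters.

This paper removes both limitations and determines the price of doing so. We show that
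(i) an efficient rule turns an optimal score $a$ into a score $a/(2-a)-\eps$, with an ensemble size that depends on $\eps$ only;
(ii) this is the best possible guarantee whenever $1/a$ is an integer;
(iii) the exact mean partition can score almost zero in a case where the rule scores almost $1/3$; and
(iv) the mean of given hard partitions can be approximated within $1.45+\eps$, and within $1.75+\eps$ for a prescribed number of clusters.
For the remaining values of $a$, our upper and lower bounds are close but do not coincide.

The main idea is to allow clusters of fractional multiplicity. The relaxed problem is a Wasserstein barycenter problem \cite{Agueh2011}. Since a cluster overlaps substantially with only a few clusters of any other partition, this problem has bounded entropy per data point and can be learned from a bounded ensemble. The only loss that remains is the loss of rounding, and the lower bound shows that it is unavoidable.

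Several ingredients are borrowed. Approximating a centroid by a small sample is due to Inaba et al.~\cite{Inaba1994}. Stochastic mirror descent was applied to barycenters in \cite{Dvinskikh2022}, and the fact that online methods can succeed where empirical minimization fails was shown in \cite{Shalev2010}. Our first rounding is that of Kleinberg and Tardos \cite{Kleinberg2002}. The second refines the hub heuristics of \cite{Bandelt1994,Berman2007}. Taking the better of two solutions follows \cite{Ailon2008,Cao2024}. The lower bound combines an ordering argument like the one behind the integrality gap in \cite{Cao2024} with a hidden parity. The latter is related to the use of locally decodable codes against uniform laws of large numbers \cite{Briet2017}.

Section \ref{sec:spaces} introduces partition spaces and scores. Section \ref{sec:results} states results (i)--(iv). Section \ref{sec:fractional} describes how fractional partitions are learned and rounded, and Section \ref{sec:conclusion} lists open problems. The appendix contains all proofs.

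\section{Partition Spaces and Labelings}\label{sec:spaces}

This section recalls the partition space of \cite{Jain2015} and expresses its Fr\'echet function in terms of labelings.

\subsection{Partitions}

A partition of $m$ data points with $\ell$ clusters is a matrix in $[0,1]^{\ell\times m}$ whose columns sum to one, taken up to permutations of the rows. It is hard if all entries are $0$ or $1$. The set of these partitions is $\cP_{\ell,m}$. The distance $\delta(X,Z)$ is the smallest Euclidean distance between matrices that represent $X$ and $Z$.

We write $x\in X$ if $x$ is a non-zero row of $X$ and call $x$ a cluster of size $|x|=\sum_j x_j$. Equal rows count as different clusters. For $y\in[0,1]^m$, we have
\begin{equation}\label{eq:basic}
\inner{x,y}\leq\min\{|x|,|y|\},\qquad \sum_{x\in X}\inner{x,y}=|y|,\qquad \sum_{x\in X}|x|=m.
\end{equation}
In particular, $\norm{X}^2\leq m$, with equality for hard partitions. Since all entries are non-negative,
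\[
\delta(X,Z)^2=\norm{X}^2+\norm{Z}^2-2\max_{\mu}\sum_{(x,z)\in\mu}\inner{x,z},
\]
where $\mu$ ranges over the partial matchings between the clusters of $X$ and $Z$. Thus, appending zero rows does not change distances, and $\delta$ is defined on $\cP_m=\bigcup_{\ell\geq1}\cP_{\ell,m}$.

\subsection{Fr\'echet Functions and Scores}

Let $X$ have distribution $Q$ on $\cP_{\ell,m}$. The Fr\'echet function and the variation of $Q$ are
\[
F_Q(Z)=\E\,\delta(X,Z)^2,\qquad V_Q=\inf_{Z\in\cP_m}F_Q(Z).
\]
For the empirical distribution of $X_1,\ldots,X_n$, we write $F_n$ and $V_n$. A mean partition in $\cP_{r,m}$ is a minimizer of $F_n$ over that space. Guarantees relative to $V_Q$ or $V_n$ also hold relative to the minimum over $\cP_{\ell,m}$, which is at least as large.

The \emph{score} of $Z$ and the \emph{optimal score} are
\[
S_Q(Z)=\frac{\E\norm{X}^2-F_Q(Z)}{m}\in[-1,1],\qquad a(Q)=\sup_{Z\in\cP_m}S_Q(Z).
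\]
For distributions on hard partitions, the score is $1-F_Q(Z)/m$. The uninformative partition with $r\geq\ell$ clusters and all memberships $1/r$ has score $1/r$. So a positive score close to zero can be had without looking at any sample.

\subsection{Labelings}

A \emph{labeling} $\lambda$ assigns distinct labels from a fixed set $\{1,\ldots,r\}$ to some of the clusters of each partition $X$. The assignment may be randomized, with independent randomness in each application. We write $X^\lambda$ for the matrix whose row $t$ is the cluster with label $t$, or zero if there is none. The \emph{agreement} of $\lambda$ is
\[
\alpha(\lambda)=\norm{\E X^\lambda}^2/m .
\]
To interpret it, draw $X,Y$ independently from $Q$ and a data point $j$ uniformly. Then draw $x\in X$ with probability $x_j$ and, independently, $y\in Y$ with probability $y_j$. We call $(x,y)$ a \emph{random pair}, and define random triples in the same way. The agreement is the probability that $x$ and $y$ receive the same label.

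A labeling is complete if it labels every cluster. We can complete any labeling with unused labels from $\{1,\ldots,\max(r,\ell)\}$, and this does not decrease its agreement. Throughout, ties are broken lexicographically, so all constructions are measurable.

\begin{lemma}\label{lem:label}
Let $Q$ be a distribution on $\cP_{\ell,m}$.
\begin{enumerate}
\item If $\lambda$ is complete, then $\E X^\lambda$ is a partition with score at least $\alpha(\lambda)$. The average of $k$ independent copies of $X^\lambda$ has expected score at least $\alpha(\lambda)-1/k$.
\item We have $a(Q)=\sup_\lambda\alpha(\lambda)$, and complete deterministic labelings suffice.
\end{enumerate}
\end{lemma}

The lemma is a form of the known correspondence between mean partitions and optimal alignments \cite{Dimitriadou2002,Jain2016}. It identifies $a(Q)$ with the largest probability that two independent, suitably relabeled partitions agree on a random data point.

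\section{Consensus from Bounded Ensembles}\label{sec:results}

This section states the main results. A \emph{consensus rule} of size $n$ maps $n$ independent samples from $Q$ to a partition $Z\in\cP_m$. It may be randomized and may depend on $\ell$ and $m$, but not on $Q$.

\subsection{A Guarantee for Data Sets of Any Size}

\begin{theorem}\label{thm:upper}
For every $\eps\in(0,1/2)$, there are two consensus rules of size $n=O(\eps^{-3}\log(1/\eps))$ with the following properties. Let $\ell$ and $m$ be arbitrary, let $Q$ be any distribution on $\cP_{\ell,m}$, and put $a=a(Q)$.
\begin{enumerate}
\item The first rule returns a partition $Z$ with $O(\ell/\eps)$ clusters such that
\[
\E\,S_Q(Z)\;\geq\;\max\Big\{\frac{a}{2-a},\;1-1.45\,(1-a)\Big\}-\eps .
\]
\item The second rule returns $Z\in\cP_{\ell,m}$ such that $\E\,S_Q(Z)\geq 1-1.75\,(1-a)-\eps$.
\end{enumerate}
For fixed $\eps$, both rules use a number of real operations that is polynomial in $\ell$ and $m$.
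\end{theorem}

The theorem covers hard and soft partitions. For distributions on hard partitions, it gives
\[
\E\,F_Q(Z)\leq 1.45\,V_Q+\eps m\qquad\text{and}\qquad \E\,F_Q(Z)\leq 1.75\,V_Q+\eps m,
\]
respectively.

\subsection{Optimality of the Guarantee}

Let $\psi$ be the piecewise linear function on $(0,1]$ with nodes
\[
\psi(1/b)=\frac{1}{2b-1},\qquad b=1,2,3,\ldots
\]
At these nodes, $\psi(a)=a/(2-a)$.

\begin{theorem}\label{thm:lower}
For all $a\in(0,1]$ and $\eps>0$, there is a constant $C$ with the following property. For every consensus rule of any size $n$, there is a distribution $Q$ on hard partitions of at most $C^n$ data points such that $a(Q)\geq a$ and
\[
\E\,S_Q(Z)\leq\psi(a)+\eps .
\]
\end{theorem}

The bound applies to rules with unlimited computation and an unlimited number of clusters. To compare both theorems, let
\[
A(a)=\sup_{n}\;\sup_{\text{rules of size }n}\;\;\inf_{\ell,\,m,\,Q:\ a(Q)\geq a}\E\,S_Q(Z)
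\]
be the best score that bounded ensembles can guarantee.

\begin{corollary}\label{cor:exact}
The following statements hold:
\begin{enumerate}
\item $A(a)=a/(2-a)$ whenever $1/a$ is an integer.
\item $\inf_{0<a\leq1}A(a)/a=1/2$.
\item $\sup_{0<a<1}\,(1-A(a))/(1-a)$ lies between $4/3$ and $1.45$.
\end{enumerate}
\end{corollary}

The first assertion is immediate. The second follows by letting $a=1/b\to0$, and the lower bound in the third is the value at $a=1/2$. Between the nodes, the two bounds on $A(a)$ differ by less than $0.004$ for $a\leq1/2$ and by less than $0.045$ for all $a$.

\subsection{Failure of the Mean Partition}

One might expect that the exact mean partition, if we could compute it, would be at least as good as the rules of Theorem \ref{thm:upper}. This is false.

\begin{theorem}\label{thm:erm}
For all $n\geq2$ and $\eps>0$, there is a distribution $Q$ on the hard partitions of some space $\cP_{\ell,m}$ with the following properties:
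\begin{enumerate}
\item Some partition in $\cP_{\ell,m}$ has score at least $1/2$.
\item For every $r\geq\ell$, every choice of a mean partition $M_n\in\cP_{r,m}$ of $n$ independent samples satisfies $\E\,S_Q(M_n)\leq\eps$.
\end{enumerate}
\end{theorem}

For this distribution, $\E\,F_Q(M_n)\geq2(1-\eps)V_Q$. A single sample partition always satisfies $\E\,F_Q(X_1)\leq2V_Q$. Hence, uniformly over data sets, the mean of $n$ partitions has no better approximation ratio than one partition. This does not contradict \cite{Jain2015}, because the number of clusters in the example grows rapidly with $n$.

\subsection{Approximation of Mean Partitions}

The last result concerns a given ensemble of arbitrary size. Its error is purely multiplicative.

\begin{theorem}\label{thm:approx}
Fix $\eps>0$. Given hard partitions $X_1,\ldots,X_n\in\cP_{\ell,m}$, we can compute in time polynomial in $n$, $\ell$, and $m$
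\begin{enumerate}
\item a random partition $Z\in\cP_m$ with $\E\,F_n(Z)\leq(1.45+\eps)V_n$;
\item deterministically, a partition $Z\in\cP_{\ell,m}$ with $F_n(Z)\leq(1.75+\eps)V_n$.
\end{enumerate}
\end{theorem}

The problem of Berman et al.~\cite{Berman2007} asks for representations with $\ell$ rows that minimize $\sum_{i<i'}\norm{X_i-X_{i'}}^2$. This sum equals $n\sum_i\norm{X_i-\bar X}^2$, where $\bar X$ is the average. It is at least $n^2V_n$ for all representations, and at most $n^2F_n(Z)$ for those closest to $Z$. The second assertion therefore gives a $(1.75+\eps)$-approximation for their problem.

\section{Fractional Partitions}\label{sec:fractional}

This section presents the relaxation behind Theorems \ref{thm:upper} and \ref{thm:approx}. We first learn a solution of the relaxation and then round it to a labeling.

\subsection{The Relaxation}

A \emph{fractional partition} $\nu$ consists of finitely many centers $z_K\in[0,1]^m$ with masses $\nu_K\geq0$. Its total mass is $|\nu|=\sum_K\nu_K$. A \emph{plan} for a partition $X$ is an array $\gamma_{Kx}\geq0$ such that
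\[
\sum_{x\in X}\gamma_{Kx}\leq\nu_K\quad\text{for all }K,\qquad \sum_K\gamma_{Kx}\leq1\quad\text{for all }x\in X.
\]
We define
\[
g(\nu,X)=\frac1m\Big(\max_\gamma\,2\sum_{K,x}\gamma_{Kx}\inner{z_K,x}-\sum_K\nu_K\norm{z_K}^2\Big),\qquad g_Q(\nu)=\E\,g(\nu,X).
\]
If the centers are the clusters of $Z$ and all masses are one, then $g_Q(\nu)=S_Q(Z)$. For fixed centers, $g$ is concave in the masses.

\subsection{Learning a Fractional Partition}

In contrast to Theorem \ref{thm:lower}, fractional partitions reach the full value $a(Q)$ uniformly over all data sets.

\begin{proposition}\label{prop:learn}
Let $k\geq2$. From $k+\lceil4k^3\log k\rceil$ independent samples of any distribution $Q$ on $\cP_{\ell,m}$, we can compute a fractional partition $\nu$ with
\[
\E\,g_Q(\nu)\geq a(Q)-10/k .
\]
For fixed $k$, the computation is polynomial, and the number of centers and the total mass are $O(\ell)$.
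\end{proposition}

\subsection{Rounding a Fractional Partition}

Fix $\nu$, discard the centers of mass zero, and fix an optimal plan $\gamma^X$ for each $X$. The \emph{overlap} of clusters $x\in X$ and $y\in Y$ is
\[
o(x,y)=\sum_K\frac{\gamma^X_{Kx}\,\gamma^Y_{Ky}}{\nu_K}\in[0,1].
\]
We turn $\nu$ into a labeling in two ways.

\paragraph*{Sequential rounding with parameter $\tau$.}
Put $r=\lceil\tau|\nu|\rceil$ and draw centers $K_1,\ldots,K_r$ independently with probabilities $\nu_K/|\nu|$. They define a labeling $\sigma$ as follows. Given $X$, each label $t$ is independently offered to at most one cluster, namely to $x$ with probability $\gamma^X_{K_tx}/\nu_{K_t}$. Each cluster takes the smallest label offered to it.

\paragraph*{Pivot rounding with slope $c\geq1$.}
Let $f_c(s)$ be the point of $[0,1]$ closest to $\frac12+c(s-\frac12)$. Draw a pivot $W$ from $Q$. Its clusters are the labels of a labeling $\pi_c$. Given $X$, draw a partial matching that pairs $x\in X$ with $w\in W$ with probability $f_c(o(x,w))$.

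\begin{proposition}\label{prop:round}
The matchings required by pivot rounding exist and can be sampled in polynomial time. With $g=g_Q(\nu)$ and expectations over the drawn centers and the pivot, we have:
\begin{enumerate}
\item $\E\,\alpha(\sigma)\geq g/(2-g)-e^{-\tau}$.
\item $\frac{29}{40}\,\E\,\alpha(\sigma)+\frac{11}{40}\,\E\,\alpha(\pi_2)\geq1-1.45\,(1-g)-e^{-\tau}$.
\item $\E\,\alpha(\pi_{7/6})\geq1-1.75\,(1-g)$.
\end{enumerate}
\end{proposition}

The two roundings complement each other. Sequential rounding doubles the small disagreement of pairs whose overlap is close to one. Pivot rounding matches such clusters to a nearby pivot cluster with certainty.

\section{Conclusion}\label{sec:conclusion}

An ensemble of bounded size guarantees half of the optimal score on data sets of any size, and no larger fraction. The guarantee is attained efficiently by learning and rounding a fractional partition. It is not attained by the mean partition.

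Three questions remain open. We conjecture that $A(a)=\psi(a)$ for all $a$, which would give the value $4/3$ in Corollary \ref{cor:exact}. We do not know the exact guarantee when the consensus must have at most $\ell$ clusters or must be hard. Finally, the factors in Theorem \ref{thm:approx} are not matched by hardness results.

\appendix
\small
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:label}}

Let $\lambda$ be complete, and pad $X^\lambda$ and a representation of $Z$ to the same number of rows. From $\delta(X,Z)\leq\norm{X^\lambda-Z}$ we obtain
\begin{equation}\label{eq:bv}
m\,S_Q(Z)\geq2\inner{\E X^\lambda,Z}-\norm{Z}^2=m\,\alpha(\lambda)-\norm{Z-\E X^\lambda}^2 .
\end{equation}
If $Z$ is the average of $k$ independent copies of $X^\lambda$, the last term has expectation at most $\E\norm{X}^2/k\leq m/k$. This proves the first assertion. Equality holds in \eqref{eq:bv} if $\lambda$ chooses a representation of $X$ closest to $Z$. Then $\alpha(\lambda)\geq S_Q(Z)$, and the second assertion follows. \qed

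\subsection{Proof of Proposition \ref{prop:learn}}

We construct candidate centers from $k$ samples, show that some choice of them is almost optimal, and learn the masses from the remaining samples.

\subsubsection*{Step 1: Constructing the Centers}

Call clusters $x,y$ of two different samples \emph{adjacent} if
\[
\inner{x,y}\geq\max\{|x|,|y|\}/k .
\]
Let $\Gamma$ be the resulting graph on the clusters of $X_1,\ldots,X_k$. By \eqref{eq:basic}, a cluster has at most $k$ neighbors in each other sample. So all degrees are less than $k^2$.

Let $\cK$ be the family of non-empty connected vertex sets of $\Gamma$ with at most one cluster from each sample. For $K\in\cK$, put
\[
z_K=\frac1k\sum_{x\in K}x .
\]
A set $K$ that contains $x$ is the set of vertices visited by a walk of $2k$ steps from $x$, where a step may stay in place. Hence, $x$ belongs to at most $k^{4k}$ sets of $\cK$. The clusters of $\Gamma$ have total size $km$, and all singletons belong to $\cK$. Therefore,
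\begin{equation}\label{eq:weight}
m\leq B\leq k^{4k}m,\qquad\text{where } B=\sum_{K\in\cK}|z_K|.
\end{equation}
Moreover, $|\cK|\leq k^{4k+1}\ell$.

\subsubsection*{Step 2: Finding a Good Choice of Centers}

Fix a complete deterministic labeling $\lambda$. Let $X_0$ be a further independent sample, and let $x_i^t$ be row $t$ of $X_i^\lambda$. Let $\Gamma^t$ be the adjacency graph on the non-zero vectors among $x_0^t,\ldots,x_k^t$. We identify its vertices with their indices.

Define $\nu^*_K=1$ if $K$ is a component of $\Gamma^t-0$ for some $t$, and $\nu^*_K=0$ otherwise. These components depend only on $X_1,\ldots,X_k$. They belong to $\cK$ and partition the vertices of $\Gamma$, so
\begin{equation}\label{eq:mass}
\sum_K\nu^*_K|z_K|=m .
\end{equation}
We claim that
\begin{equation}\label{eq:comp}
\E\,g_Q(\nu^*)\geq\alpha(\lambda)-7/k .
\end{equation}

\ppart{1} Fix $t$ and omit it from the vectors. For a vertex $v$, let
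\[
L_v^t=\sum_{i\neq v}\inner{x_v,x_i}-\max_K\sum_{i\in K}\inner{x_v,x_i},
\]
where $K$ ranges over the components of $\Gamma^t-v$ and the empty set. Put $L_v^t=0$ if $x_v=0$. We show that
\begin{equation}\label{eq:charge}
\sum_{v=0}^kL_v^t\leq3\sum_{v=0}^k|x_v|.
\end{equation}
The non-adjacent ordered pairs $(v,i)$ contribute at most $\sum_{v\neq i}(|x_v|+|x_i|)/k=2\sum_v|x_v|$.

For the adjacent pairs, choose a root in each component of $\Gamma^t$. If $v$ is a root, use $K=\emptyset$. Otherwise, use the component of $\Gamma^t-v$ that contains the root of $v$. Suppose that $i$ is adjacent to $v$ and lies outside this $K$. Then $i$ is not a root, and $v$ lies on every path from $i$ to the root. Fix a shortest such path for each $i$. Since $v$ is adjacent to $i$, it is the second vertex of that path. So each $i$ occurs with at most one $v$, and it contributes at most $|x_i|$. This proves \eqref{eq:charge}.

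\ppart{2} The samples are exchangeable, so \eqref{eq:charge} gives $\E L_0^t\leq3\,\E|x_0^t|$ and $\sum_t\E L_0^t\leq3m$. Match each cluster $x_0^t$ to a set $K$ that attains the maximum in $L_0^t$. This is a plan for $X_0$ with respect to $\nu^*$, and
\[
\E\sum_{K,x}\gamma_{Kx}\inner{z_K,x}=\frac1k\sum_t\E\Big(\sum_{i=1}^k\inner{x_0^t,x_i^t}-L_0^t\Big)\geq m\,\alpha(\lambda)-\frac{3m}{k}.
\]
Since all vectors are non-negative, we also have
\[
\E\sum_K\nu_K^*\norm{z_K}^2\leq\E\,\Big\lVert\frac1k\sum_{i=1}^kX_i^\lambda\Big\rVert^2\leq m\,\alpha(\lambda)+\frac mk .
\]
Subtracting the second bound from twice the first proves \eqref{eq:comp}.

\subsubsection*{Step 3: Learning the Masses}

Condition on $X_1,\ldots,X_k$. For a probability vector $u$ on $\cK$, let $\nu(u)$ have the masses $mu_K/|z_K|$. By \eqref{eq:mass}, we have $\nu^*=\nu(u^*)$ for a probability vector $u^*$. Define the prior $u^1_K=|z_K|/B$. The ratio $u^*_K/u^1_K$ equals $B/m$ on the support of $u^*$. Thus, \eqref{eq:weight} bounds the relative entropy independently of $\ell$ and $m$:
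\begin{equation}\label{eq:kl}
\mathrm{KL}(u^*\,\Vert\,u^1)\leq4k\log k .
\end{equation}

\ppart{1} Linear programming duality gives
\[
g(\nu(u),X)=\min_{p,p'}\Big(\sum_Ku_K\,\frac{p_K-\norm{z_K}^2}{|z_K|}+\frac1m\sum_{x\in X}p'_x\Big),
\]
where $p,p'\geq0$ satisfy $p_K+p'_x\geq2\inner{z_K,x}$. By \eqref{eq:basic}, some minimizer has $p_K\leq2|z_K|$ for all $K$. For this minimizer, the vector $\xi$ with entries $(p_K-\norm{z_K}^2)/|z_K|$ lies in $[-1,2]^{\cK}$, and
\begin{equation}\label{eq:super}
g(\nu(u'),X)\leq g(\nu(u),X)+\inner{\xi,u'-u}\quad\text{for all }u'.
\end{equation}

\ppart{2} Let $T=\lceil4k^3\log k\rceil$ and $\eta=1/k$. For new samples $Y_1,\ldots,Y_T$, compute $\xi^s$ at $(u^s,Y_s)$ and set $u^{s+1}_K\propto u^s_K\exp(\eta\xi^s_K)$. We use the standard analysis of exponential weights \cite{Cesa2006}. Jensen's inequality and Hoeffding's lemma give
\[
\eta\sum_s\inner{\xi^s,u^*}-\mathrm{KL}(u^*\,\Vert\,u^1)\leq\log\sum_Ku^1_K\exp\Big(\eta\sum_s\xi_K^s\Big)\leq\eta\sum_s\inner{\xi^s,u^s}+\frac{9\eta^2T}{8}.
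\]
With \eqref{eq:kl} and \eqref{eq:super}, this yields
\[
\frac1T\sum_{s=1}^T\big(g(\nu^*,Y_s)-g(\nu(u^s),Y_s)\big)\leq\frac1k+\frac{9}{8k}\leq\frac3k .
\]

\ppart{3} Return $\nu=\nu(\bar u)$, where $\bar u$ is the average of $u^1,\ldots,u^T$. The sample $Y_s$ is independent of $u^s$ and $\nu^*$, and $g_Q$ is concave. Hence,
\[
\E\,g_Q(\nu)\geq\E\,g_Q(\nu^*)-3/k\geq\alpha(\lambda)-10/k .
\]
The algorithm does not use $\lambda$, so we may take the supremum over $\lambda$ and apply Lemma \ref{lem:label}.

Finally, $u_K^s\leq e^{3\eta T}u_K^1$ and $B\geq m$ imply $\nu_K\leq e^{3\eta T}$. So $|\nu|=O(\ell)$ for fixed $k$. Each update solves one transportation problem with $O(\ell)$ nodes. \qed

\subsection{Proof of Proposition \ref{prop:round}}

Write $d(x,y)=1-o(x,y)$. The symbols $o$ and $d$ without arguments refer to a random pair.

\ppart{1} We collect three properties of the overlap. First, the constraints on plans give
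\begin{equation}\label{eq:sub}
\sum_{x\in X}o(x,y)\leq1,\qquad\sum_{y\in Y}o(x,y)\leq1 .
\end{equation}
Second, numbers $p,q,r\in[0,1]$ satisfy $pq+qr\leq q(1+pr)\leq q+pr$. Apply this to $\gamma^X_{Kx}/\nu_K$, $\gamma^Y_{Ky}/\nu_K$, and $\gamma^W_{Kw}/\nu_K$, multiply by $\nu_K$, and sum over $K$. We obtain $o(x,y)+o(y,w)\leq1+o(x,w)$. So $d$ satisfies the triangle inequality.

Third, put $q_K=\E\sum_{x\in X}\gamma^X_{Kx}\,x/\nu_K$. Then
\begin{equation}\label{eq:eo}
\E\,o=\frac1m\sum_K\nu_K\norm{q_K}^2\geq\frac1m\sum_K\nu_K\big(2\inner{z_K,q_K}-\norm{z_K}^2\big)=g .
\end{equation}

\ppart{2} Consider sequential rounding and a pair with $o>0$. A given label is offered to both clusters with probability $o/|\nu|$. It is offered to at least one with probability $v/|\nu|$, where $o\leq v\leq2-o$. The clusters receive the same label if the first label offered to either is offered to both. This has probability
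\[
\frac ov\Big(1-\Big(1-\frac{v}{|\nu|}\Big)^r\Big)\geq o\,\frac{1-e^{-\tau v}}{v}\geq o\,\frac{1-e^{-\tau(2-o)}}{2-o}\geq\frac{o}{2-o}-e^{-\tau},
\]
because $(1-e^{-\tau v})/v$ decreases in $v$. The final bound is trivial for $o=0$. Therefore,
\begin{equation}\label{eq:seq}
\E\,\alpha(\sigma)\geq\E\,\frac{o}{2-o}-e^{-\tau}=1-\E\,\frac{2d}{1+d}-e^{-\tau}.
\end{equation}
The function $s/(2-s)$ is convex and increasing for $s\leq1$. So \eqref{eq:eo} gives the first assertion.

\ppart{3} Consider a row or column of the matrix $f_c(o(x,w))$. If it has at most one positive entry, its sum is at most one. If it has $t\geq2$ positive entries, then \eqref{eq:sub} bounds its sum by $c-t(c-1)/2\leq1$. The matrix is thus doubly substochastic. By the Birkhoff--von Neumann theorem, it is a convex combination of partial matchings, and such a combination can be computed in polynomial time.

\ppart{4} Let $h:[0,1]\to[0,1]$ be non-decreasing. Suppose that $h(s)/s^2$ is non-increasing on $(0,1]$ and that
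\begin{equation}\label{eq:tangent}
h(s)\geq\min\{1,\tfrac12+c(s-\tfrac12)\}.
\end{equation}
We claim that
\begin{equation}\label{eq:pivot}
\E\,\alpha(\pi_c)\geq1-\E\big(2h(d)-\tfrac12h(d)^2\big).
\end{equation}
Let $(x,y,w)$ be a random triple in which $w$ belongs to the pivot. Condition \eqref{eq:tangent} implies $f_c(1-s)\geq1-h(s)$. Counting only the event that $x$ and $y$ both receive label $w$, we find
\[
\E\,\alpha(\pi_c)\geq\E\,\big(1-h(d(x,w))\big)\big(1-h(d(y,w))\big).
\]
Let $d_1\leq d_2\leq d_3$ be the three distances in the triple, and put $h_i=h(d_i)$. By exchangeability, the right side equals
\begin{equation}\label{eq:sym}
\tfrac13\,\E\big(3-2(h_1+h_2+h_3)+h_1h_2+h_1h_3+h_2h_3\big).
\end{equation}
The numbers $\sqrt{h_i}$ are the side lengths of a possibly degenerate triangle. This is clear if $d_3=0$. Otherwise,
\[
\sqrt{h_1}+\sqrt{h_2}\geq(d_1+d_2)\sqrt{h_3}/d_3\geq\sqrt{h_3}.
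\]
Heron's formula for the area of this triangle gives $2(h_1h_2+h_1h_3+h_2h_3)\geq h_1^2+h_2^2+h_3^2$. Inserting this into \eqref{eq:sym} proves \eqref{eq:pivot}.

\ppart{5} For $c=2$, take $h(s)=\min\{1,2s^2\}$. Condition \eqref{eq:tangent} follows from $(2s-1)^2\geq0$, and the other conditions are clear. The function $2t-t^2/2$ increases on $[0,2]$, so $2h(s)-h(s)^2/2\leq4s^2-2s^4$. For $s\in[0,1]$, we have
\[
\frac{29}{40}\cdot\frac{2s}{1+s}+\frac{11}{40}\,(4s^2-2s^4)\leq\frac{29}{20}\,s .
\]
Indeed, for $s>0$ this is equivalent to $11(2-s^2)(1+s)\leq29$. The left side is largest at $s=(\sqrt7-1)/3$, where it equals $11(34+14\sqrt7)/27<28.95$. Now \eqref{eq:eo}, \eqref{eq:seq}, and \eqref{eq:pivot} give the second assertion.

\ppart{6} For $c=7/6$, take $h(s)=\min\{1,t(s)\}$ with $t(s)=2-\sqrt{4-7s/2}$. The function $t$ is increasing and convex, with $t(1/2)=1/2$ and $t'(1/2)=7/6$. This gives \eqref{eq:tangent}. Moreover,
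\[
2t-t^2/2=7s/4\qquad\text{and}\qquad t\leq2-1/\sqrt2<4/3 .
\]
Hence, $s^2/t$ is proportional to $t(2-t/2)^2$, which increases on $[0,4/3]$. So $h(s)/s^2$ is non-increasing. Since $2h-h^2/2\leq7s/4$, the third assertion follows from \eqref{eq:eo} and \eqref{eq:pivot}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Put $k=\lceil24/\eps\rceil$ and $\tau=\log k$. Compute $\nu$ by Proposition \ref{prop:learn}. Construct $\sigma$, $\pi_2$, and $\pi_{7/6}$, with one new sample as pivot, and complete them. Apply each labeling to $k$ new samples and average. Call the resulting partitions $Z_1$, $Z_2$, and $Z_3$. Each has at most $k\ell$ clusters, and $Z_3\in\cP_{\ell,m}$.

The function $s/(2-s)$ is convex, increasing, and $2$-Lipschitz for $s\leq1$. Thus, Lemma \ref{lem:label} and Propositions \ref{prop:learn} and \ref{prop:round} give
\begin{align*}
\E\,S_Q(Z_1)&\geq a/(2-a)-22/k,\\
\tfrac{29}{40}\,\E\,S_Q(Z_1)+\tfrac{11}{40}\,\E\,S_Q(Z_2)&\geq1-1.45\,(1-a)-17/k,\\
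\E\,S_Q(Z_3)&\geq1-1.75\,(1-a)-19/k .
\end{align*}
The second rule returns $Z_3$.

The first rule estimates $S_Q(Z_1)-S_Q(Z_2)$ from $k^2$ new samples and returns the partition that appears better. The estimate is an average of independent terms in $[-2,2]$, so its expected absolute error is at most $2/k$. A wrong choice loses no more than this error. The expected score is therefore at least $\E\max\{S_Q(Z_1),S_Q(Z_2)\}-2/k$, which proves the first assertion. In total, we have used $O(k^3\log k)$ samples. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We first treat $a=1/b$ with $b\geq2$. The case $b=1$ is trivial.

\subsubsection*{Step 1: Hiding a Good Labeling}

Let $L$ be a multiple of $b$, and let the data set be the grid $\{1,\ldots,L\}^N$. Draw partitions $P_1,\ldots,P_N$ of $\{1,\ldots,L\}$ into blocks of size $b$, uniformly and independently. In the hard partition $X^{(i)}$, two points share a cluster if they agree outside coordinate $i$ and their $i$-th coordinates lie in one block of $P_i$. Let $Q_P$ be the law of $X^{(i)}$ for a uniform index $i$.

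Choose maps $\chi_i:\{1,\ldots,L\}\to\mathbb{Z}/b\mathbb{Z}$ that are bijective on each block of $P_i$. Every cluster of every $X^{(i)}$ contains exactly one point $j=(j_1,\ldots,j_N)$ with $\sum_i\chi_i(j_i)=0$. Label the cluster by that point. Each of these $m/b$ points then has the same label in all $N$ partitions. By Lemma \ref{lem:label}, $a(Q_P)\geq1/b$.

Let $\bar Q$ be the average of $Q_P$ over $P$. Condition on the $n$ sampled indices, on the corresponding $P_i$, and on the output $Z$ of the rule. The other $P_i$ are still uniform. So the conditional average of $Q_P$ is within total variation distance $n/N$ of $\bar Q$. The score is the integral of a function with values in $[-1,1]$, and hence
\begin{equation}\label{eq:bayes}
\E\,S_{Q_P}(Z)\leq a(\bar Q)+2n/N .
\end{equation}
The expectation includes $P$, so the bound holds for some fixed $P$.

\subsubsection*{Step 2: Bounding the Optimal Score of the Average}

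Fix a complete labeling $\lambda$ and a number $\theta>0$. Under $\bar Q$, let $q_t(j)$ be the probability that the cluster of point $j$ has label $t$. Then
\[
\alpha(\lambda)=\frac1m\sum_{j,t}q_t(j)^2,\qquad\sum_tq_t(j)=1,\qquad\sum_jq_t(j)\leq b .
\]

\ppart{1} Call $(t,j)$ \emph{heavy} if $q_t(j)\geq\theta$. In a labeled random partition, mark point $j$ if it forms a heavy pair with its label. Let $p(j)$ be the probability that $j$ is marked, and let $f(j)$ be the probability that it is the only marked point of its cluster. We have $\sum_tq_t(j)^2\leq\theta+p(j)^2$.

Point $j$ has at most $1/\theta$ heavy labels, and each of them has at most $b/\theta$ heavy points. Any other given point shares the cluster of $j$ with probability at most $b/L$. So $p(j)\leq f(j)+b^2/(\theta^2L)$, and
\begin{equation}\label{eq:marked}
\alpha(\lambda)\leq\theta+\frac{2b^2}{\theta^2L}+J,\qquad\text{where }J=\frac1m\sum_jf(j)^2 .
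\end{equation}

\ppart{2} Let $U$ be a set of $um$ points. The sum of $f$ over $U$ is at most the expected number of clusters that meet $U$. Consider a line of the grid on which $U$ has density $v$. Comparison with sampling with replacement shows that a uniform $b$-subset of the line meets $U$ with probability at most $1-(1-v)^b+b^2/L$. This bound is concave in $v$. Summing over the $m/b$ clusters gives
\[
\frac1m\sum_{j\in U}f(j)\leq\frac{1-(1-u)^b}{b}+\frac bL=\int_0^u(1-v)^{b-1}\,dv+\frac bL .
\]

\ppart{3} Apply this to $U=\{j:f(j)>s\}$ and integrate over $s\in[0,1]$. Let $f^*$ be the decreasing rearrangement of $f$, viewed as a step function on $[0,1]$. We obtain
\[
J\leq\int_0^1f^*(v)(1-v)^{b-1}\,dv+\frac bL\leq\frac J2+\frac{1}{2(2b-1)}+\frac bL .
\]
Together with \eqref{eq:marked} and Lemma \ref{lem:label}, this gives
\begin{equation}\label{eq:abar}
a(\bar Q)\leq\frac1{2b-1}+\theta+\frac{2b^2}{\theta^2L}+\frac{2b}{L}.
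\end{equation}
Choose $\theta=\eps/4$, then $L$ so large that the last two terms sum to at most $\eps/4$, and $N=\lceil8n/\eps\rceil$. Now \eqref{eq:bayes} is at most $1/(2b-1)+3\eps/4$, and $m=L^N\leq C^n$.

\subsubsection*{Step 3: Interpolating Between the Nodes}

Let $1/(b+1)<a<1/b$. Choose positive integers $r_1,r_2$ such that
\[
a'=\frac{r_1/b+r_2/(b+1)}{r_1+r_2}
\]
satisfies $a'\geq a$ and $\psi(a')\leq\psi(a)+\eps/4$. Take disjoint copies of the grid, with $L$ divisible by $b(b+1)$. Use block size $b$ on $r_1$ copies and block size $b+1$ on $r_2$ copies. A sample uses the same index $i$ on all copies.

Disjoint label sets for the copies show that $a(Q_P)\geq a'$. The argument for \eqref{eq:bayes} is unchanged. The agreement of any labeling under $\bar Q$ is the average of its agreements on the copies. Each of these obeys the bound \eqref{eq:abar} for its block size, trivially so for block size one. Since $\psi$ is linear between the two nodes, the expected score is at most $\psi(a')+3\eps/4\leq\psi(a)+\eps$. \qed

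\subsection{Proof of Theorem \ref{thm:erm}}

\ppart{1} Let $N\geq n$, and let $R>n^23^N$ be an integer. Replace each vertex $v$ of the cube $\{0,1\}^N$ by
\[
\omega(v)=R+2^{N-|v|}
\]
data points, where $|v|=\sum_iv_i$. The clusters of $X^{(i)}$ are the edges of the cube in direction $i$. Thus, $\ell=2^{N-1}$ and $m\geq2\ell R$. Let $Q$ be uniform on $X^{(1)},\ldots,X^{(N)}$.

Label each edge by its endpoint with even $|v|$. These vertices carry at least half of the data points, because $\sum_v(-1)^{|v|}\omega(v)=1$. So the agreement is at least $1/2$, and Lemma \ref{lem:label} gives the first assertion.

\ppart{2} With probability at least $1-n^2/N$, the sampled directions are distinct and form a set $I$ of size $n$. Assume this, and let $M\in\cP_{r,m}$ be a mean partition. By \eqref{eq:bv} and its equality case, $M$ is the average of the samples under a complete labeling of maximal agreement. This labeling maximizes $\sum_v\omega(v)c(v)$, where $c(v)$ counts the pairs of distinct samples that give $v$ the same label. Since $\sum_v2^{N-|v|}c(v)\leq n^23^N<R$, it also maximizes the integer $\sum_vc(v)$.

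Edges of different directions share at most one vertex. So each pair of samples contributes at most $\ell$ to $\sum_vc(v)$, and the labeling of part 1 attains this bound for all pairs. Consequently, every label in use consists of $n$ pairwise intersecting edges, one in each direction of $I$. The cube has no triangles, so these edges have a common vertex, which we call a \emph{center}.

Each edge with direction in $I$ has exactly one label and therefore contains exactly one center. Hence, in every subcube spanned by $I$, the centers form one of the two parity classes. Both choices are feasible in each subcube, and $\sum_v\omega(v)c(v)$ is proportional to the total weight of the centers. On such a subcube,
\[
\sum_v(-1)^{\sum_{i\in I}v_i}\,\omega(v)=2^{N-n-\sum_{i\notin I}v_i}>0 .
\]
So the centers are exactly the vertices for which $\sum_{i\in I}v_i$ is even. Each cluster of $M$ has membership $1$ on a center and $1/n$ on its $n$ neighbors in the directions of $I$.

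\ppart{3} Let $i\notin I$. Half of the edges in direction $i$ join two centers, and the other half join two non-centers. Each of these edges meets the support of a cluster of $M$ in at most one vertex. Thus, for all representations,
\[
2\inner{X^{(i)},M}\leq\ell\Big(1+\frac1n\Big)(R+2^N),\qquad\norm{M}^2\geq\ell\Big(1+\frac1n\Big)R .
\]
It follows that $\big(m-\delta(X^{(i)},M)^2\big)/m\leq2^N/R$. In all other cases, this quantity is at most one. Altogether,
\[
\E\,S_Q(M_n)\leq\frac{n^2}{N}+\frac nN+\frac{2^N}{R},
\]
which is at most $\eps$ for large $N$. \qed

\subsection{Proof of Theorem \ref{thm:approx}}

Let $Q$ be the empirical distribution and $a=a(Q)$, so that $V_n=m(1-a)$. By Lemma \ref{lem:label}, the value $a$ is attained by a complete deterministic labeling $\lambda$ with at most $n\ell$ labels. Then $n^2V_n=n^2m-\norm{\sum_iX_i^\lambda}^2$ is an integer. It is zero only if all samples are equal, in which case we return $X_1$. So we may assume that $V_n\geq1/n^2$.

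\ppart{1} Put $k=\lceil3/\eps\rceil$. As centers, take all averages of $k$ vectors, each of which is zero or a cluster of the input. There are at most $(n\ell+1)^k$ centers. Maximize $g_Q(\nu)$ subject to $|\nu|\leq n\ell$. This is one linear program of polynomial size in the masses and the $n$ plans.

To bound its value, let $\bar X$ be the average of $k$ independent copies of $X^\lambda$. Place mass one on each row of $\bar X$, and match clusters to rows according to $\lambda$. As in \eqref{eq:bv}, the value of this solution is at least $a-\norm{\bar X-\E X^\lambda}^2/m$. Since the partitions are hard, the last term has expectation $(1-a)/k$. Hence, the optimal value $g$ satisfies
\[
m(1-g)\leq(1+1/k)\,V_n .
\]

\ppart{2} Put $\tau=\log(kmn^2)$. Use $\sigma$ with probability $29/40$ and $\pi_2$ otherwise. Complete the chosen labeling, apply it once to each $X_i$, and return the average $Z$. Then $F_n(Z)\leq m-\norm{Z}^2$. Given the labeling, Jensen's inequality shows that $\E\norm{Z}^2$ is at least $m$ times its agreement. By Proposition \ref{prop:round},
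\[
\E\,F_n(Z)\leq1.45\,(1+1/k)\,V_n+me^{-\tau}\leq(1.45+2.45/k)\,V_n .
\]

\ppart{3} For each of the $n$ possible pivots, compute the Birkhoff decompositions that define $\pi_{7/6}$ and complete their matchings with $\ell$ labels. Compute the expectation of the labeled partition exactly. Among these $n$ elements of $\cP_{\ell,m}$, return the one with the smallest value of $F_n$. Lemma \ref{lem:label} and Proposition \ref{prop:round} give $F_n(Z)\leq1.75\,(1+1/k)\,V_n$. \qed

\end{document}
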